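# A Short Proof of the Exponential Law of Adaptive Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive social learning, networked agents classify streaming data while discounting old evidence through a step-size $\delta$. Bordignon, Matta and Sayed showed that the steady-state error probability of every agent decays exponentially in $1/\delta$, and they identified the exponent. We give a short, self-contained proof of this theorem under its original hypotheses. First, a Lipschitz estimate accounts for the discounting and the network mixing in a single step. Second, Hölder's inequality shows that Chernoff's bound has the correct exponent. No large deviations theorem, change of measure, or Fenchel–Legendre transform is used. The same Lipschitz estimate also yields the consistency, asymptotic normality and transient bound of the strategy, each in a few lines.

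## I. Introduction and Motivation

Agents that retain all their past evidence are slow to notice that the state of nature has changed. The Adaptive Social Learning (ASL) strategy of Bordignon, Matta and Sayed [1] avoids this by forgetting at a rate $\delta$. The price is an error probability that stays positive however long the agents observe. The central result of [1], its Theorem 4, determines this price: at every agent, the steady-state error probability is $e^{-(\Phi+o(1))/\delta}$, with an explicit exponent $\Phi$.

The existing proof builds on the analysis of adaptive detection by Matta, Braca, Marano and Sayed [2], [3]. It imports from [2, Appendix C] the limit of a scaled Logarithmic Moment Generating Function (LMGF). It then obtains a large deviations principle from the Gärtner–Ellis theorem [4]. Finally, it studies the domain, smoothness, strict convexity and boundary behavior of the rate function in order to evaluate that principle on a half-line. The same proof is reused in [5] for mismatched models, and the theory is presented in book form in [6]. To our knowledge, all earlier derivations of the exponent take this route.

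We also start from the LMGF, but we replace this machinery by two elementary inequalities, proved in Appendix A:

*i)* Lemma 1 compares a discounted sum along the powers of the combination matrix with an integral. It needs only a Lipschitz bound, treats all agents together, and is uniform in time.

*ii)* Lemma 2 bounds the error probability from below by three values of the moment generating function. To apply it, we only need to know where the LMGF of a single observation changes sign.

The main theorem follows in Appendix D. Lemma 1 also replaces the separate arguments of [1] for the weak law and the central limit theorem, as well as the estimate that [1] imports from [3] for the transient. We therefore prove all five theorems of [1], keeping their numbering.

The theorems are due to [1], and several ingredients have precedents. The integral formula for the limiting LMGF comes from [2], and an error estimate of the order found here is in [3]. For scalar weighted sums, see Gerber's discounted central limit theorem [7] and the large deviations principle of Kiesel and Stadtmüller [8]. Lemma 2 is a variant of the Paley–Zygmund argument [9]. Janson and Warnke [10] use Hölder's inequality in this way, with exponent tending to one, for sharp lower-tail estimates. Zhang and Zhou [11, Lemma 1] give another reverse Chernoff bound involving three values of the moment generating function. Our contribution is the Lipschitz form of the comparison in Lemma 1 and the resulting short derivation. None of these earlier results is assumed.

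## II. Background and Problem Formulation

There are $N$ agents and a set $\Theta$ of $H\ge2$ hypotheses, of which $\theta_0$ is true. At time $i\geq1$, agent $k$ observes $\boldsymbol\xi_{k,i}$, drawn from the density or mass function $L_k(\cdot|\theta_0)$. Random quantities are in bold. The vectors $(\boldsymbol\xi_{1,i},\dots,\boldsymbol\xi_{N,i})$ are i.i.d. over time. Independence across agents is assumed only where stated.

Given $0<\delta<1$, the ASL strategy updates the beliefs $\boldsymbol\mu_{k,i}$, which are probability vectors on $\Theta$, according to

$$
\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta)\,L_k^{\delta}(\boldsymbol\xi_{k,i}|\theta),
\qquad
\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^N\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}}. \tag{1}
$$

The matrix $A=[a_{\ell k}]$ is nonnegative and its columns sum to one. Its graph is strongly connected and has a self-loop, so $A$ is primitive. We use the following standard fact [12, Th. 8.5.1].

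**Property 1 (Mixing).** *There is a probability vector $\pi$ with positive entries such that $A\pi=\pi$. For every $\beta<1$ exceeding the second largest eigenvalue magnitude of $A$, there is a constant $\kappa$ such that $|[A^m]_{\ell k}-\pi_\ell|\le\kappa\beta^m$ for all $\ell,k$ and $m\ge1$.* □

The assumptions are those of [1].

**Assumption 1 (Finite divergences).** *Any two likelihoods $L_k(\cdot|\theta)$ and $L_k(\cdot|\theta')$ of the same agent have finite Kullback–Leibler (KL) divergence.* □

**Assumption 2 (Positive priors).** *The given initial beliefs satisfy $\mu_{k,0}(\theta)>0$ for all $k$ and $\theta$.* □

**Assumption 3 (Identifiability).** *Every $\theta\ne\theta_0$ is distinguished by some agent $k$, meaning that the KL divergence between $L_k(\cdot|\theta_0)$ and $L_k(\cdot|\theta)$ is positive.* □

## III. Statistical Descriptors of the Learning Performance

For $\theta\neq\theta_0$, define the log-likelihood and log-belief ratios

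$$
\boldsymbol x_{k,i}(\theta)\triangleq\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta_0)}{L_k(\boldsymbol\xi_{k,i}|\theta)},
\qquad
\boldsymbol\lambda_{k,i}(\theta)\triangleq\log\frac{\boldsymbol\mu_{k,i}(\theta_0)}{\boldsymbol\mu_{k,i}(\theta)}.
$$

By Assumption 1, the likelihoods of each agent are mutually absolutely continuous. Hence both ratios are almost surely finite, and

$$
\mathbb E\,e^{-\boldsymbol x_{k,i}(\theta)}=1. \tag{2}
$$

The mean of $\boldsymbol x_{k,i}(\theta)$ is a finite KL divergence. We write $\boldsymbol x_i(\theta)$ and $\lambda_0(\theta)$ for the $N$-vectors with entries $\boldsymbol x_{\ell,i}(\theta)$ and $\lambda_{\ell,0}(\theta)$, and set

$$
\boldsymbol x_{\rm ave}(\theta)\triangleq\pi^\top\boldsymbol x_1(\theta),
\qquad
\mathsf m_{\rm ave}(\theta)\triangleq\mathbb E\,\boldsymbol x_{\rm ave}(\theta).
$$

Assumption 3 gives $\mathsf m_{\rm ave}(\theta)>0$.

From now on, fix an arbitrary agent $k$. Let $q\triangleq1-\delta$, and let $w_m$ be the $k$-th column of $A^m$. Each $w_m$ is a probability vector, and Property 1 gives

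$$
B\triangleq\sum_{m=1}^\infty\|w_m-\pi\|_1<\infty. \tag{3}
$$

Taking log-ratios in (1) gives $\boldsymbol\lambda_{k,i}=\sum_\ell a_{\ell k}(q\boldsymbol\lambda_{\ell,i-1}+\delta\boldsymbol x_{\ell,i})$. By iteration,

$$
\boldsymbol\lambda_{k,i}(\theta)=q^i\,w_i^\top\lambda_0(\theta)+\delta\sum_{m=1}^{i}q^{m-1}w_m^\top\boldsymbol x_{i+1-m}(\theta). \tag{4}
$$

The agent selects the hypothesis with the largest belief. Counting ties as errors, its instantaneous error probability is

$$
p^{(\delta)}_{k,i}\triangleq\mathbb P[\exists\,\theta\ne\theta_0:\boldsymbol\lambda_{k,i}(\theta)\le0].
$$

## IV. Steady-State Analysis

Reversing the order of the data in the sum in (4) leads to

$$
\widetilde{\boldsymbol\lambda}_{k,i}(\theta)\triangleq\delta\sum_{m=1}^{i}q^{m-1}w_m^\top\boldsymbol x_m(\theta). \tag{5}
$$

In the statements below, a symbol without its argument $\theta$ denotes the vector over all $\theta\ne\theta_0$.

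**Theorem 1 (Steady state).** *Under Assumptions 1 and 2, the series (5) almost surely converges absolutely as $i\to\infty$, as does the contribution of each agent to it. Call its limit $\widetilde{\boldsymbol\lambda}_k(\theta)$. The vector $\boldsymbol\lambda_{k,i}$, with or without the initial term in (4), converges in distribution to $\widetilde{\boldsymbol\lambda}_k$.*

*Proof:* See Appendix B. ∎

The steady-state error probability is

$$
p_k^{(\delta)}\triangleq\mathbb P[\exists\,\theta\ne\theta_0:\widetilde{\boldsymbol\lambda}_k(\theta)\le0].
$$

It equals $\lim_i p_{k,i}^{(\delta)}$ when the limit variables have no atom at zero, as is assumed in [1]. In general, the portmanteau theorem gives

$$
\mathbb P[\exists\,\theta\ne\theta_0:\widetilde{\boldsymbol\lambda}_k(\theta)<0]
\le\liminf_{i\to\infty}p_{k,i}^{(\delta)}
\le\limsup_{i\to\infty}p_{k,i}^{(\delta)}
\le p_k^{(\delta)}. \tag{6}
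$$

We will show that both ends of (6) have the same exponent, so atoms need not be excluded.

## V. Small-$\delta$ Analysis

### A. Consistency and Normal Approximation

**Theorem 2 (Consistency).** *Under Assumptions 1 and 2, $\widetilde{\boldsymbol\lambda}_k\to\mathsf m_{\rm ave}$ in probability as $\delta\to0$. If Assumption 3 also holds, then $p_k^{(\delta)}\to0$.*

**Theorem 3 (Asymptotic normality).** *Let Assumptions 1 and 2 hold, and let the log-likelihood ratios have finite variance. Denote by $\mathsf C_{\rm ave}$ the covariance matrix of $\boldsymbol x_{\rm ave}$. As $\delta\to0$, the vector $(\widetilde{\boldsymbol\lambda}_k-\mathsf m_{\rm ave})/\sqrt\delta$ converges in distribution to a centered Gaussian with covariance $\mathsf C_{\rm ave}/2$.*

*Proof of Theorems 2 and 3:* See Appendix C. ∎

### B. Large Deviations

Introduce the functions

$$
\Lambda_\ell(t;\theta)\triangleq\log\mathbb E\,e^{t\boldsymbol x_{\ell,1}(\theta)},
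\qquad
\Lambda_{\rm ave}(t;\theta)\triangleq\log\mathbb E\,e^{t\boldsymbol x_{\rm ave}(\theta)},
$$

$$
\phi(t;\theta)\triangleq\int_0^t\frac{\Lambda_{\rm ave}(\tau;\theta)}{\tau}\,d\tau. \tag{7}
$$

For independent agents, $\Lambda_{\rm ave}(t;\theta)=\sum_\ell\Lambda_\ell(\pi_\ell t;\theta)$. We can now state the main theorem.

**Theorem 4 (Error exponents).** *Let Assumptions 1–3 hold, let the data be independent across agents, and suppose that $\Lambda_\ell(t;\theta)<\infty$ for all $\ell$, $t\in\mathbb R$ and $\theta\ne\theta_0$. Then $\Lambda_{\rm ave}(\cdot;\theta)$ has a unique negative zero $t_\theta^\star$, and*

$$
\Phi(\theta)\triangleq-\inf_{t\in\mathbb R}\phi(t;\theta)=-\phi(t^\star_\theta;\theta)\in(0,\infty).
$$

*For every agent $k$ and every $\theta\ne\theta_0$,*

$$
\lim_{\delta\to0}\delta\log\mathbb P[\widetilde{\boldsymbol\lambda}_k(\theta)\le0]=-\Phi(\theta), \tag{8}
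$$

*and*

$$
\lim_{\delta\to0}\delta\log p_k^{(\delta)}=-\min_{\theta\ne\theta_0}\Phi(\theta). \tag{9}
$$

*Both limits also hold when the events are defined by strict inequalities.*

*Proof:* See Appendix D. ∎

The lower bound has a simple geometric explanation. Consider the convex function

$$
t\longmapsto\delta\log\mathbb E\Big[e^{t\widetilde{\boldsymbol\lambda}_k(\theta)/\delta};\ \widetilde{\boldsymbol\lambda}_k(\theta)<0\Big].
$$

Its value at $t=0$ is the quantity we want. To the left of $t_\theta^\star$, errors carry almost all of the exponential moment, so the function is close to $\phi$ there. A convex function lies above the extensions of its chords. The chords just to the left of $t_\theta^\star$ are nearly horizontal, at height nearly $-\Phi(\theta)$, and extending them to $t=0$ gives the bound.

## VI. Transient Analysis

Since Lemma 1 is uniform in time, it also controls the approach to the steady state.

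**Theorem 5 (Instantaneous error probability).** *Under the hypotheses of Theorem 4, and with $\kappa,\beta$ from Property 1, let*

$$
\mathsf K_1(\theta)\triangleq|t_\theta^\star|\big[\mathsf m_{\rm ave}(\theta)-\pi^\top\lambda_0(\theta)\big],
\qquad
\mathsf K_2(\theta)\triangleq\kappa\,|t_\theta^\star|\,\|\lambda_0(\theta)\|_1.
$$

*There is a constant $C$, independent of $i\geq1$, of $\delta$ and of the initial beliefs, such that*

$$
p_{k,i}^{(\delta)}\le C\sum_{\theta\ne\theta_0}\exp\left\{\frac{-\Phi(\theta)+\mathsf K_1(\theta)\,q^i+\mathsf K_2(\theta)\,q^i\beta^i}{\delta}\right\}. \tag{10}
$$

*Proof:* See Appendix E. ∎

The factor $C$ corresponds to the $\mathcal O(\delta)$ term in the exponent of [1, Th. 5]. The adaptation times of [1] are derived from this bound.

## VII. Illustrative Example

Let the agents be independent, with unit-variance Gaussian likelihoods, and fix $\theta\ne\theta_0$. Then $\boldsymbol x_{\rm ave}$ is Gaussian, say with mean $\mathsf m$ and variance $\sigma^2$, and

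$$
\phi(t)=\mathsf m t+\frac{\sigma^2t^2}{4},\qquad t^\star=-\frac{2\mathsf m}{\sigma^2}.
$$

The chord of $\phi$ between two points $c<b<t^\star$ meets the vertical axis at height $-\sigma^2bc/4$. As $b,c\uparrow t^\star$, this lower bound increases to $-\mathsf m^2/\sigma^2$. That value equals $\phi(t^\star)$, the upper bound supplied by Chernoff's inequality.

## VIII. Concluding Remarks

The small step-size theory of ASL follows from one comparison between a sum and an integral. Applied to the characteristic function, the comparison gives the weak law and the normal approximation. Applied to the moment generating function, it gives the transient bound and, with Hölder's inequality, the error exponent. In the steady state, the graph enters only through $\pi$ and the constant $B$ in (3), which explains why all agents share one exponent.

## Appendix A

**Lemma 1 (Discounted sums).** *Let $F$ be a complex-valued function on the unit $\ell_1$-ball of $\mathbb R^N$, with $F(0)=0$ and $|F(v)-F(v')|\le C_F\|v-v'\|_1$. For all $0<\delta<1$ and $1\le i\le\infty$, with $q^\infty=0$,*

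$$
\left|\sum_{m=1}^{i}F(q^{m-1}w_m)-\frac1\delta\int_{q^i}^1F(r\pi)\,\frac{dr}{r}\right|\le(B+2)\,C_F. \tag{11}
$$

*Proof:* The sum and the integral converge absolutely, because $|F(v)|\le C_F\|v\|_1$. For $r\in[q^m,q^{m-1}]$,

$$
|F(q^{m-1}w_m)-F(r\pi)|\le C_F\big(\|w_m-\pi\|_1+q^{m-1}-q^m\big).
$$

Each of these intervals has the same mass $\eta\triangleq\int_q^1dr/r$ under the measure $dr/r$. Average the inequality over its interval with respect to this measure, and sum over $m$. By (3) and telescoping,

$$
\left|\sum_{m=1}^{i}F(q^{m-1}w_m)-\frac1\eta\int_{q^i}^1F(r\pi)\,\frac{dr}{r}\right|\le(B+1)\,C_F.
$$

Finally, $\delta\le\eta\le\delta/q$ gives $0\le1/\delta-1/\eta\le1$, and the integral has modulus at most $C_F$. ∎

**Lemma 2 (Lower bound from three exponential moments).** *Let $\boldsymbol y$ be a real random variable such that $M(t)\triangleq\mathbb E\,e^{t\boldsymbol y}$ is finite for $t\le0$. For $c<b<a\le0$,*

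$$
M(b)\le M(a)+M(c)^{b/c}\;\mathbb P[\boldsymbol y<0]^{\,1-b/c}. \tag{12}
$$

*Proof:* Split $\mathbb E\,e^{b\boldsymbol y}$ according to the sign of $\boldsymbol y$. On $\{\boldsymbol y\ge0\}$, use $e^{b\boldsymbol y}\le e^{a\boldsymbol y}$. On $\{\boldsymbol y<0\}$, apply Hölder's inequality with exponent $c/b>1$. ∎

## Appendix B

*Proof of Theorem 1:* The log-likelihood ratios are integrable by Assumption 1 and (2). Hence $\sum_m q^{m-1}\|\boldsymbol x_m(\theta)\|_1$ has finite mean and is almost surely finite, which gives the absolute convergence. Since the data are i.i.d. over time, the sum in (4) has the same law as (5), jointly in $\theta$. The initial term in (4) tends to zero. Convergence in distribution follows. ∎

## Appendix C

*Proof of Theorems 2 and 3:* Fix $u\in\mathbb R^{H-1}$ and put $\boldsymbol z\triangleq\sum_{\theta\ne\theta_0}u(\theta)\boldsymbol x_1(\theta)$. Since $\boldsymbol z$ is integrable, the principal logarithm $\Psi(v)\triangleq\log\mathbb E\,e^{jv^\top\boldsymbol z}$, where $j=\sqrt{-1}$, is well defined and continuously differentiable near $v=0$. For small $\epsilon>0$, the function $F(v)=\Psi(\epsilon v)$ therefore has Lipschitz constant $O(\epsilon)$ on the unit ball. Independence over time, bounded convergence and Lemma 1 give, uniformly in $\delta$,

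$$
\mathbb E\,e^{j\epsilon u^\top\widetilde{\boldsymbol\lambda}_k/\delta}
=\exp\left\{\sum_{m=1}^\infty\Psi(\epsilon q^{m-1}w_m)\right\}
=\exp\left\{\frac1\delta\int_0^\epsilon\frac{\Psi(\tau\pi)}{\tau}\,d\tau+O(\epsilon)\right\}. \tag{13}
$$

Note that $\tau\mapsto\Psi(\tau\pi)$ is the log-characteristic function of $u^\top\boldsymbol x_{\rm ave}$.

For Theorem 2, take $\epsilon=\delta$. Since $\Psi(\tau\pi)=j\tau u^\top\mathsf m_{\rm ave}+o(\tau)$, the exponent in (13) tends to $ju^\top\mathsf m_{\rm ave}$. By Lévy's continuity theorem, $\widetilde{\boldsymbol\lambda}_k$ converges to the constant $\mathsf m_{\rm ave}$ in distribution, and hence in probability. Under Assumption 3 all entries of this limit are positive, so $p_k^{(\delta)}\to0$.

For Theorem 3, take $\epsilon=\sqrt\delta$. Now

$$
\Psi(\tau\pi)=j\tau u^\top\mathsf m_{\rm ave}-\tfrac12\tau^2u^\top\mathsf C_{\rm ave}u+o(\tau^2),
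$$

so the exponent in (13) equals $ju^\top\mathsf m_{\rm ave}/\sqrt\delta-\frac14u^\top\mathsf C_{\rm ave}u+o(1)$. Lévy's theorem again gives the claim. ∎

## Appendix D

*Proof of Theorem 4:* Fix $\theta\ne\theta_0$ and omit it from the notation.

**Step 1: The moment generating function.** The function

$$
\Lambda(v)\triangleq\log\mathbb E\,e^{v^\top\boldsymbol x_1}=\sum_{\ell=1}^N\Lambda_\ell(v_\ell)
$$

is finite and convex on $\mathbb R^N$, hence Lipschitz on bounded sets. Also, $\Lambda(t\pi)=\Lambda_{\rm ave}(t)$. For fixed $t$, independence over time and Lemma 1 with $F(v)=\Lambda(tv)$ give

$$
\log\mathbb E\,e^{t\widetilde{\boldsymbol\lambda}_{k,i}/\delta}
=\sum_{m=1}^i\Lambda(tq^{m-1}w_m)
=\frac{\phi(t)-\phi(q^it)}{\delta}+O(1), \tag{14}
$$

where the remainder is bounded uniformly in $i$ and $\delta$. For fixed $\delta$, the same estimate at $2t$ shows that the variables $e^{t\widetilde{\boldsymbol\lambda}_{k,i}/\delta}$ are bounded in $L^2$. They are thus uniformly integrable, and we may let $i\to\infty$:

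$$
M_\delta(t)\triangleq\mathbb E\,e^{t\widetilde{\boldsymbol\lambda}_k/\delta}=\exp\{\phi(t)/\delta+O(1)\}. \tag{15}
$$

**Step 2: The minimizer of $\phi$.** Since $\Lambda_{\rm ave}(0)=0$ and $\Lambda_{\rm ave}'(0)=\mathsf m_{\rm ave}>0$, the function $\Lambda_{\rm ave}$ is negative just to the left of zero. By (2) and Jensen's inequality, $\Lambda_\ell(-r)\ge0$ for $r\ge1$, so $\Lambda_{\rm ave}(-1/\min_\ell\pi_\ell)\ge0$. Thus $\Lambda_{\rm ave}$ has a largest negative zero $t^\star$. It is negative on $(t^\star,0)$ and, by convexity, positive outside $[t^\star,0]$.

Consequently, the continuous derivative $\phi'(t)=\Lambda_{\rm ave}(t)/t$ is negative for $t<t^\star$, zero at $t^\star$, and positive for $t>t^\star$. So $t^\star$ is the unique minimizer of $\phi$, and $\phi(t^\star)<\phi(0)=0$.

**Step 3: The two bounds.** Chernoff's inequality gives $\mathbb P[\widetilde{\boldsymbol\lambda}_k\le0]\le M_\delta(t^\star)$. By (15),

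$$
\limsup_{\delta\to0}\delta\log\mathbb P[\widetilde{\boldsymbol\lambda}_k\le0]\le\phi(t^\star). \tag{16}
$$

For the lower bound, fix $c<b<t^\star$. Since $\phi(b)>\phi(t^\star)$, Eq. (15) gives $M_\delta(t^\star)\le\frac12M_\delta(b)$ for small $\delta$. Lemma 2, with $\boldsymbol y=\widetilde{\boldsymbol\lambda}_k/\delta$ and $a=t^\star$, then yields

$$
\mathbb P[\widetilde{\boldsymbol\lambda}_k<0]^{\,1-b/c}\ge\tfrac12\,M_\delta(b)\,M_\delta(c)^{-b/c}.
$$

Taking logarithms and using (15) again,

$$
\liminf_{\delta\to0}\delta\log\mathbb P[\widetilde{\boldsymbol\lambda}_k<0]
\ge\frac{c\,\phi(b)-b\,\phi(c)}{c-b}
=\phi(b)-b\,\frac{\phi(b)-\phi(c)}{b-c}. \tag{17}
$$

Let $b,c\uparrow t^\star$. The last quotient is a value of $\phi'$ on $(c,b)$, so it tends to $\phi'(t^\star)=0$. The right side of (17) therefore tends to $\phi(t^\star)$. Together with (16), this proves (8) for both the weak and the strict inequality.

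**Step 4: All hypotheses.** The probability of a union of $H-1$ events lies between the largest of their probabilities and $H-1$ times that value. Hence (8) implies (9), again for either inequality. ∎

*Remark (dependent agents).* The limits (8) and (9) remain true without independence across agents, provided the exponents are allowed to be infinite. Indeed, $e^{v^\top\boldsymbol x_1}\le\frac1N\sum_\ell e^{Nv_\ell\boldsymbol x_{\ell,1}}$ shows that $\Lambda$ is still finite, so Step 1 stands. If $\Lambda_{\rm ave}$ has a negative zero, the rest of the proof is unchanged. Otherwise, $\Lambda_{\rm ave}$ is convex and negative on $(-\infty,0)$, hence nondecreasing there. Then $\phi'(t)\ge|\Lambda_{\rm ave}(-1)|/|t|$ for $t\le-1$, so $\inf\phi=-\infty$. Chernoff's inequality at arbitrarily negative $t$ gives (8) with $\Phi(\theta)=\infty$.

## Appendix E

*Proof of Theorem 5:* Fix $\theta\ne\theta_0$ and omit it from the notation. By (4), $\boldsymbol\lambda_{k,i}$ has the same law as $q^iw_i^\top\lambda_0+\widetilde{\boldsymbol\lambda}_{k,i}$. Chernoff's inequality at $t^\star$ and (14) give

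$$
\delta\log\mathbb P[\boldsymbol\lambda_{k,i}\le0]
\le-\Phi(\theta)-\phi(q^it^\star)+q^i\,t^\star w_i^\top\lambda_0+O(\delta), \tag{18}
$$

uniformly in $i$ and $\lambda_0$. Jensen's inequality gives $\Lambda_{\rm ave}(\tau)\ge\tau\,\mathsf m_{\rm ave}$, so $\phi'(\tau)\le\mathsf m_{\rm ave}$ for $\tau<0$. Therefore

$$
-\phi(q^it^\star)\le q^i|t^\star|\,\mathsf m_{\rm ave}.
$$

By Property 1,

$$
t^\star w_i^\top\lambda_0\le-|t^\star|\,\pi^\top\lambda_0+\kappa\beta^i|t^\star|\,\|\lambda_0\|_1.
$$

Inserting these two bounds in (18) and taking a union bound over $\theta\ne\theta_0$ proves (10). ∎
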